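\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ox}{\overline{x}}
\newcommand{\op}{\overline{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{Sharp Constraint Qualifications for the Metric Regularity of Quasidifferentiable Systems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen Dolgopolik's theorem on the metric regularity of a parametric system of quasidifferentiable equalities and inequalities. Its MFCQ-type condition is replaced by a weaker one, which also bounds the norm of metric regularity. For finitely many constraints neither the condition nor the bound can be improved. We show that the convexity assumption of that theorem is superfluous when the domain or the range space is separable or Asplund, and whenever the dual ball of the range space is weakly Stegall. In contrast, we construct a mapping into $\ell_\infty$, or into $L_\infty[0,1]$, that satisfies all the other assumptions and is not even open. For finite dimensional DC systems we compute the worst norm of metric regularity compatible with given quasidifferentials at a point.
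\end{abstract}

\section{Introduction}

The stability of a constraint system under perturbations is commonly expressed through metric regularity, for which many criteria involving slopes, subdifferentials and coderivatives are known \cite{Ioffe,Mord}. Criteria that use only the quasidifferentials \cite{DR} of the data were obtained by Uderzo \cite{U1,U2} and Dolgopolik \cite{D}. The main result of \cite{D}, its Theorem~2, concerns a parametric system consisting of an operator equality between Banach spaces $X$ and $Y$ and finitely many inequalities. It derives metric regularity from a condition at a single point, called q.d.-MFCQ.

Two hypotheses of that theorem are restrictive. First, q.d.-MFCQ needs a direction annihilated by \emph{all} elements of the quasidifferential sums of the equality constraint, and fails for simple regular systems in the plane \cite[Example~4]{D}. Second, certain unions of quasidifferential sums must be convex and weak$^*$ closed. This hypothesis takes the place of the Fr\'echet smooth renorming of $Y$ used by Uderzo. A similar one is part of the chain rule condition for pseudo-Jacobians in \cite{JLM}.

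Our goal is to find out what is really needed. Theorem~\ref{main} replaces q.d.-MFCQ by a weaker condition $\varkappa>0$ and bounds the norm of metric regularity by $1/\varkappa$. It needs no convexity assumption for a class of range spaces that includes all Asplund, weakly compactly generated and G\^ateaux smooth spaces, with $X$ arbitrary. Proposition~\ref{sharp} shows that the condition and the bound are optimal. Theorem~\ref{counter} shows that some restriction on the spaces is unavoidable: without the convexity assumption \cite[Theorem~2]{D} is false for $Y=\ell_\infty$ and $Y=L_\infty[0,1]$. For DC (difference-of-convex) systems, Theorem~\ref{dc} gives a still weaker condition at the point, which is optimal in that class.

Conditions that exclude nonzero abnormal multipliers, as $\varkappa>0$ does, are classical for Clarke subdifferentials when $Y$ is finite dimensional \cite{Borwein}, and for coderivatives when both spaces are Asplund \cite{Mord}. For range spaces with a smooth norm, neighbourhood conditions like that of Theorem~\ref{general} go back to Frankowska \cite{Fr}. Related open mapping theorems assume reflexivity \cite{FP} or restrict a measure of noncompactness \cite{Pales}. In these settings the sufficiency of such conditions is therefore not new; our proof requires none of them. The later constraint qualification of \cite{D2} serves a different purpose, namely the description of contingent cones and optimality conditions.

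Section~\ref{prelim} contains definitions. The conditions for metric regularity and their optimality are established in Section~\ref{regularity}, and the counterexample is constructed in Section~\ref{example}.

\section{Quasidifferentiable Mappings and Stegall Spaces}\label{prelim}

Throughout, $X$ and $Y$ are real Banach spaces. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere, $B(x,r)$ for a closed ball, and $s(A,h)=\sup_{v\in A}\ip vh$ for the support function of $A\subset X^*$. If $A$ is nonempty, convex and weak$^*$ closed, the separation theorem gives
\begin{equation}\label{sep}
 \inf_{h\in B_X}s(A,h)=-d(0,A).
\end{equation}
We use Ekeland's principle in the following form. If $J$ is continuous and bounded below on a closed subset of $X$ containing $u$, and $\varepsilon>0$, then this subset contains a point $x$ that minimizes $J+\varepsilon\|\cdot-x\|$ on it and satisfies $J(x)+\varepsilon\|x-u\|\le J(u)$.

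The directional derivative $F'(x,h)$ is the norm limit of $(F(x+th)-F(x))/t$ as $t\to+0$. A directionally differentiable mapping is \emph{B-differentiable} at $x$ if $F(x+h)=F(x)+F'(x,h)+o(\|h\|)$.

\begin{definition}
A real function $f$ is \emph{quasidifferentiable} at $x$ if there is a pair $\mathscr Df(x)=[\underline\partial f(x),\overline\partial f(x)]$ of nonempty convex weak$^*$ compact sets such that
$$
 f'(x,h)=\max_{v\in\underline\partial f(x)}\ip vh+\min_{w\in\overline\partial f(x)}\ip wh\quad\forall h\in X.
$$
A mapping $F\colon X\to Y$ is \emph{scalarly quasidifferentiable} at $x$ if $F'(x,h)$ exists for all $h$ and each function $\ip{y^*}{F(\cdot)}$, $y^*\in Y^*$, has a quasidifferential $\mathscr DF(x;y^*)$ at $x$.
\end{definition}

Quasidifferentials are regarded as given. The pairs $\mathscr DF(x;y^*)$ are chosen for $y^*\in S_{Y^*}$ and extended by positive homogeneity. The \emph{quasidifferential sum} $[\mathscr Df(x)]^+=\underline\partial f(x)+\overline\partial f(x)$ satisfies
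\begin{equation}\label{sum}
 f'(x,u+h)-f'(x,u)\le s([\mathscr Df(x)]^+,h)\quad\forall u,h\in X.
\end{equation}

An \emph{usco} is an upper semicontinuous multifunction with nonempty compact values. An usco $\Phi$ into a Hausdorff space is \emph{minimal} iff for any open sets $U,W$ with $\Phi(U)\cap W\ne\emptyset$ there is a nonempty open $V\subset U$ with $\Phi(V)\subset W$.

\begin{definition}[see \cite{MS}]
The ball $B_{Y^*}$ is \emph{weakly Stegall} if every minimal usco from a nonempty complete metric space into $(B_{Y^*},w^*)$ is single-valued at some point.
\end{definition}

This holds if $Y$ is Asplund, or weakly compactly generated (in particular, separable or reflexive), or has an equivalent G\^ateaux smooth norm; see \cite{Fabian}.

\section{Metric Regularity of Parametric Systems}\label{regularity}

Let $P$ be a metric space, and let $F\colon X\times P\to Y$ and $g_i\colon X\times P\to\R$ be continuous. Consider the system
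$$
 F(x,p)=y,\qquad g_i(x,p)\le z_i,\quad 1\le i\le m.
$$
Equip $Z=Y\times\R^m\ne\{0\}$ with the norm $\|y\|+\sum|z_i|$. For $w=(y,z)\in Z$ denote the solution set by $\mathcal S(p,w)$, and put
$$
 H_p(x)=(F(x,p),g_1(x,p),\dots,g_m(x,p)),\qquad \omega(w)=\|y\|+\sum_{i=1}^m\max\{z_i,0\}.
$$
Fix $\ox\in\mathcal S(\op,0)$. The \emph{norm of metric regularity} $\reg\in[0,+\infty]$ is the infimum of all $K>0$ such that
\begin{equation}\label{est}
 d(x,\mathcal S(p,w))\le K\omega(H_p(x)-w)
\end{equation}
for all $(x,p,w)$ near $(\ox,\op,0)$. The conclusion of \cite[Theorem~2]{D} is that $\reg<+\infty$.

An inequality with $g_i(\ox,\op)<0$ holds strictly near $(\ox,\op,0)$, and the right-hand side of \eqref{est} tends to zero at this point. Deleting such an inequality therefore does not change $\reg$. From now on we suppose that $H_{\op}(\ox)=0$, and we denote the set of normalized multipliers by
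$$
 \Lambda=\big\{a=(y^*,\lambda)\in Y^*\times\R^m_+\bigm| \|a\|:=\max\{\|y^*\|,\lambda_1,\dots,\lambda_m\}=1\big\}.
$$

\subsection{Conditions in a Neighbourhood of the Point}

For $a\in Z^*$ define the rate of steepest descent of the Lagrangian $L=\ip a{H_p(\cdot)}$ by
$$
 \rho(x,p;a)=\sup\{-\ip a{H_p'(x,h)}\mid h\in B_X,\ H_p'(x,h)\text{ exists}\}\ge0.
$$
If $H_p$ is scalarly quasidifferentiable at $x$, then by \eqref{sep} this is the supremum of $d(0,\underline\partial L(x)+v)$ over $v\in\overline\partial L(x)$. Put
$$
 \sigma=\sup_{r>0}\ \inf\{\rho(x,p;a)\mid x\in B(\ox,r),\ p\in B(\op,r),\ a\in\Lambda\}.
$$
Below, $1/0=+\infty$.

\begin{theorem}\label{general}
\textup{(i)} If $B_{Y^*}$ is weakly Stegall, then $\reg\le1/\sigma$.

\textup{(ii)} Let $(x_k,p_k)\to(\ox,\op)$, $a_k\in\Lambda$, and let $H_{p_k}$ be B-differentiable at $x_k$. Then $\reg\ge1/\liminf_k\rho(x_k,p_k;a_k)$.

In particular, equality holds in \textup{(i)} if $H_p$ is B-differentiable at $x$ for all $(x,p)$ near $(\ox,\op)$.
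\end{theorem}

The difficulty in (i) is that the descent direction depends on the multiplier, whereas Ekeland's principle produces a whole set of multipliers. The next two lemmas shrink this set to a point.

Fix a continuous mapping $H\colon X\to Z$ and $\kappa>0$. Let $A\subset B_{Z^*}$ be nonempty and weak$^*$ compact. Call the pair $(x,A)$ \emph{stationary} if for some $\kappa_0\in[0,\kappa)$ one has
$$
 s(A,H(u)-H(x))\ge-\kappa_0\|u-x\|\quad\text{for all $u$ near $x$}.
$$
For an open set $O\subset X$ and a convex weak$^*$ compact set $C\subset B_{Z^*}$, let $\M(O,C)$ consist of all $a\in C$ with the following property: for each weak$^*$ neighbourhood $W$ of $a$ there is a stationary pair $(x',C')$ with $x'\in O$, $C'$ convex and $C'\subset C\cap W$. This set is weak$^*$ closed and increases with $O$ and $C$.

\begin{lemma}\label{split}
Let $(x,C)$ be stationary, $C$ convex, and $O$ an open neighbourhood of $x$. Then $\M(O,C)\ne\emptyset$, and $(x,\M(O,C))$ is stationary.
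\end{lemma}

\begin{proof}
We may suppose that $x=0$ and $H(0)=0$. Choose $0\le\kappa_0<\kappa_1<\kappa_2<\kappa$ and $r>0$ such that $B(0,r)\subset O$ and
\begin{equation}\label{stat}
 s(C,H(\xi))+\kappa_0\|\xi\|\ge0\quad\forall\xi\in B(0,r).
\end{equation}
Fix $u\in B(0,r)$ with $\|H(u)\|+\kappa_1\|u\|<(\kappa_1-\kappa_0)r$. All $u$ near zero have this property, so it suffices to find $a\in\M(O,C)$ with $\ip a{H(u)}\ge-\kappa_1\|u\|$.

Let $E\subset Z$ be finite, and let $\delta>0$ satisfy $\|H(u)\|+\kappa_1\|u\|+2\delta<(\kappa_1-\kappa_0)r$. Put $c=-\kappa_1\|u\|-\delta$ and $q(a)=\eta\sum_{e\in E}\ip ae^2$, with $\eta>0$ so small that $q<\delta$ on $C$. Define
\begin{gather*}
 \phi(\zeta)=\max_{a\in C}\big[\ip a\zeta-q(a)-\max\{\ip a{H(u)}-c,0\}\big],\\
 J(\xi)=\phi(H(\xi))+\kappa_1\|\xi\|.
\end{gather*}
Then $J(u)\le c+\kappa_1\|u\|=-\delta$. By \eqref{stat} and the choice of $\delta$, one has $J(\xi)>(\kappa_1-\kappa_0)(\|\xi\|-r)$ on $B(0,r)$. Ekeland's principle gives a point $x'$ with $J(x')\le-\delta$ that minimizes $J+(\kappa_2-\kappa_1)\|\cdot-x'\|$ on $B(0,r)$. In particular, $\|x'\|<r$.

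Let $a'$ attain the maximum in $\phi(H(x'))$. We claim that $\ip{a'}{H(u)}\ge c$. Otherwise the last term in the brackets vanishes near $a'$. Then $a'$ is a local, hence global, maximizer of the concave function $\ip\cdot{H(x')}-q$ on $C$, and \eqref{stat} gives $J(x')>-\delta$, which is false.

Since the square is strictly convex, all maximizers in $\phi(H(x'))$ coincide with $a'$ on $E$. By compactness, for $\xi$ near $x'$ all maximizers in $\phi(H(\xi))$ lie in
$$
 C'=\{a\in C\mid |\ip{a-a'}e|\le\delta\ \ \forall e\in E\}.
$$
For such $\xi$,
$$
 s(C',H(\xi)-H(x'))\ge\phi(H(\xi))-\phi(H(x'))\ge-\kappa_2\|\xi-x'\|,
$$
so $(x',C')$ is stationary. Now let $E$ increase and $\delta\to0$. Any weak$^*$ cluster point $a$ of the resulting net of points $a'$ belongs to $\M(O,C)$ and satisfies $\ip a{H(u)}\ge-\kappa_1\|u\|$.
\end{proof}

The next proof regards all possible sequences of choices as a complete metric space. This device comes from the theory of topological games (cf.\ \cite{KKM}).

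\begin{lemma}\label{single}
Let $B_{Y^*}$ be weakly Stegall, $(x_0,C_0)$ stationary, $C_0$ convex, and $O_0$ an open neighbourhood of $x_0$. Then there are $x\in O_0$ and $a\in C_0$ such that $\ip a{H'(x,h)}\ge-\kappa$ for all $h\in B_X$ for which $H'(x,h)$ exists.
\end{lemma}

\begin{proof}
A \emph{node} is a triple $(x,C,O)$ in which $(x,C)$ is stationary, $C$ is convex and $O$ is an open neighbourhood of $x$. A node $(x',C',O')$ is its \emph{$n$-successor} if $C'\subset C$, $\cl O'\subset O$, both $O'$ and the projection of $C'$ to $\R^m$ have diameter at most $1/n$, and for some $t\in(0,1/n]$
\begin{equation}\label{scale}
 s(\M(O,C),H(\xi+th)-H(\xi))\ge-\kappa t\quad\forall\xi\in O',\ h\in B_X.
\end{equation}

We claim that if a weak$^*$ open set $W$ meets $\M(O,C)$, then there is an $n$-successor with $C'\subset W$. Shrink $W$ so that its projection to $\R^m$ has diameter at most $1/n$. Take a stationary pair $(x',C')$ with $x'\in O$ and convex $C'\subset C\cap W$. By Lemma~\ref{split} the pair $(x',\M(O,C'))$ is stationary, and hence so is $(x',\M(O,C))$. Choose $t\le1/n$ such that the inequality defining stationarity holds on $B(x',2t)$ with some $\kappa_0<\kappa$. For $\xi\in B(x',t)$ the left-hand side of \eqref{scale} is at least
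$$
 -\kappa_0(t+\|\xi-x'\|)-\|H(\xi)-H(x')\|.
$$
Thus any sufficiently small open neighbourhood $O'$ of $x'$ will do.

Let $\mathcal B$ be the set of sequences $b=((x_n,C_n,O_n))_{n\ge0}$ that start with the given node and whose $n$th term is an $n$-successor of the preceding one. By the claim and Lemma~\ref{split}, every finite sequence of this kind extends to an element of $\mathcal B$. The distance $2^{-n}$, where $n$ is the first index at which two sequences differ, makes $\mathcal B$ a complete metric space.

The sets $A_n(b)=\M(O_n,C_n)$ are nonempty, compact and decreasing, and depend only on the $n$th term of $b$. Hence $\Psi(b)=\bigcap_nA_n(b)$ is an usco. If an open set $W$ meets $\Psi(b)$, it meets every $A_n(b)$. By the claim, every initial segment of $b$ can then be extended by one node so that $\Psi\subset W$ on all its continuations. Thus $\Psi$ is minimal, and so is its projection to $B_{Y^*}$. This projection is single-valued at some $b$. The projection of $\Psi(b)$ to $\R^m$ is a singleton by construction, so $\Psi(b)=\{a\}$.

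For this $b$ the sets $O_n$ have a common point $x$. Let $h\in B_X$ and suppose that $H'(x,h)$ exists. Apply \eqref{scale} with $\xi=x$ at the steps after the $n$th, divide by $t$ and pass to the limit. This gives $s(A_n(b),H'(x,h))\ge-\kappa$ for every $n$. By compactness, $\ip a{H'(x,h)}\ge-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
(i) Let $K>1/\sigma$. Choose $\kappa>1/K$, $\theta\in(0,1)$ and $r>0$ such that $\rho>\kappa/\theta$ on $B(\ox,r)\times B(\op,r)\times\Lambda$. Put $\psi=\omega(H_p(\cdot)-w)$. For $(x,p,w)$ near $(\ox,\op,0)$ one has $p\in B(\op,r)$ and $\|x-\ox\|+K\psi(x)<r$. Ekeland's principle gives $x_0$ with
\begin{equation}\label{ek}
 \|x_0-x\|\le K\psi(x),\qquad \psi(u)\ge\psi(x_0)-K^{-1}\|u-x_0\|\quad\forall u\in X.
\end{equation}
If $\psi(x_0)=0$, then \eqref{est} holds.

Suppose that $\psi(x_0)>0$. The function $\omega$ is the support function of $\Delta=B_{Y^*}\times[0,1]^m$. Put
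$$
 C_0=\{a\in\Delta\mid\ip a{H_p(x_0)-w}\ge\theta\psi(x_0)\}.
$$
Since $\ip a\cdot\le\|a\|\omega$ for $a\in\Delta$, one has $\|a\|\ge\theta$ on $C_0$. For $u$ near $x_0$, every maximizer of $\ip\cdot{H_p(u)-w}$ on $\Delta$ belongs to $C_0$, whence
$$
 s(C_0,H_p(u)-H_p(x_0))\ge\psi(u)-\psi(x_0).
$$
By \eqref{ek} the pair $(x_0,C_0)$ is stationary for $H_p$. Lemma~\ref{single} yields $x'\in B(\ox,r)$ and $a\in C_0$ with $\rho(x',p;a)\le\kappa$. Then $\rho(x',p;a/\|a\|)\le\kappa/\theta$, a contradiction.

(ii) Let $K>\reg$, and write $(x,p,a)=(x_k,p_k,a_k)$ with $k$ large. Let $\zeta\in S_Z$. For small $t>0$ there is $h_t\in B_X$ with $x+Kth_t\in\mathcal S(p,H_p(x)-t\zeta)$. Since $\lambda\ge0$,
$$
 \ip a{H_p(x+Kth_t)-H_p(x)}\le-t\ip a\zeta.
$$
B-differentiability gives $K\rho(x,p;a)\ge\ip a\zeta$. Taking the supremum over $\zeta$, we get $K\rho(x,p;a)\ge1$.
\end{proof}

\subsection{An Optimal Constraint Qualification}

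Consider the following assumptions.
\begin{enumerate}
\item[(A1)] For $(x,p)$ near $(\ox,\op)$, the mapping $F(\cdot,p)$ is scalarly quasidifferentiable at $x$, and the functions $g_i(\cdot,p)$ are quasidifferentiable at $x$. We write $D(y^*)=[\mathscr D_xF(\ox,\op;y^*)]^+$ and $G_i=[\mathscr D_xg_i(\ox,\op)]^+$.
\item[(A2)] For each $\varepsilon>0$ there is a neighbourhood of $(\ox,\op)$ on which, for all $y^*\in S_{Y^*}$ and all $i$,
$$
 [\mathscr D_xF(x,p;y^*)]^+\subset D(y^*)+\varepsilon B_{X^*},\qquad
 [\mathscr D_xg_i(x,p)]^+\subset G_i+\varepsilon B_{X^*}.
$$
\item[(A3)] For each $e\in S_Y$ the set $D_e=\bigcup\{D(y^*)\mid y^*\in S_{Y^*},\ \ip{y^*}e=1\}$ is convex and weak$^*$ closed.
\end{enumerate}
The condition q.d.-MFCQ requires that $\inf_{y^*\in S_{Y^*}}d(0,D(y^*))>0$, and that some $\overline h\in X$ be annihilated by all the sets $D(y^*)$ and satisfy $s(G_i,\overline h)<0$ for all $i$. The hypotheses of \cite[Theorem~2]{D} include (A1)--(A3) and q.d.-MFCQ. We work instead with the number
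$$
 \varkappa=\inf_{a\in\Lambda}d(0,\mathcal Q(a)),\qquad
 \mathcal Q(y^*,\lambda)=D(y^*)+\sum_{i=1}^m\lambda_iG_i.
$$

\begin{proposition}\label{mfcq}
If q.d.-MFCQ holds, then $\varkappa>0$.
\end{proposition}

\begin{proof}
We may take $\|\overline h\|\le1$. Choose $c,\beta,R>0$ such that $d(0,D(y^*))\ge c\|y^*\|$, $s(G_i,\overline h)\le-\beta$ and $G_i\subset RB_{X^*}$. Every $v\in\mathcal Q(y^*,\lambda)$ satisfies $\|v\|\ge\beta\sum\lambda_i$ and $\|v\|\ge c\|y^*\|-R\sum\lambda_i$. Hence $\varkappa\ge\min\{\beta,c\beta/(\beta+R)\}$.
\end{proof}

Thus case (c) of our main result already contains \cite[Theorem~2]{D}.

\begin{theorem}\label{main}
Let \textup{(A1)} and \textup{(A2)} hold, and let $\varkappa>0$. Then $\reg\le1/\varkappa$ in each of the following cases:
\begin{enumerate}
\item[\textup{(a)}] $B_{Y^*}$ is weakly Stegall, and $X$ is arbitrary;
\item[\textup{(b)}] $X$ is separable or Asplund;
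\item[\textup{(c)}] \textup{(A3)} holds, and $X$ and $Y$ are arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\varepsilon>0$. On the neighbourhood from (A2), inequality \eqref{sum} with $u=0$ gives
$$
 \ip a{H_p'(x,h)}\le s(\mathcal Q(a),h)+(m+1)\varepsilon\quad\forall a\in\Lambda,\ h\in B_X.
$$
By \eqref{sep}, $\rho(x,p;a)\ge\varkappa-(m+1)\varepsilon$ there. Hence $\sigma\ge\varkappa$, and Theorem~\ref{general} applies.

(b) We show that $Y$ inherits the property of $X$, so that (a) applies. Let $X$ be separable. If some $y^*\in S_{Y^*}$ vanished on $F(X,\op)$, then \eqref{sum} and \eqref{sep} would give $0\in D(y^*)$ and $\varkappa=0$. So the separable set $F(X,\op)$ spans a dense subspace of $Y$.

Let $X$ be Asplund, and put $G=[F(\cdot,\op)]'(\ox,\cdot)$. By \eqref{sum} the quotients $(G(u+h)-G(u))/\|h\|$ form a weakly bounded, hence bounded, set. We use the averaging method of Lindenstrauss \cite{Lin}. Let $\mathfrak m$ be an invariant mean on the abelian group $X$, and define
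$$
 \ip{Ty^*}h=\mathfrak m\big(u\mapsto\ip{y^*}{G(u+h)-G(u)}\big).
$$
This expression is linear in $y^*$, additive in $h$, and bounded by a multiple of $\|y^*\|\|h\|$. It therefore defines a bounded linear operator $T\colon Y^*\to X^*$. By \eqref{sum}, $Ty^*\in D(y^*)$, so $\|Ty^*\|\ge\varkappa\|y^*\|$. Thus $Y^*$ is isomorphic to a closed subspace of $X^*$. A space is Asplund iff its dual has the Radon--Nikod\'ym property \cite{Phelps}, and this property passes to closed subspaces. Hence $Y$ is Asplund.

(c) Fix $q>1$ and $\varepsilon>0$, and put $\theta=(m+1)^{1/q-1}$. Let $\psi(u)$ be the $\ell_q$ norm of
$$
 \nu(u)=\big(\|F(u,p)-y\|,\max\{g_1(u,p)-z_1,0\},\dots,\max\{g_m(u,p)-z_m,0\}\big).
$$
Let $(u,p)$ lie in the neighbourhood from (A2), with $\psi(u)>0$. Let $(t,\lambda)\ge0$ be the gradient of the $\ell_q$ norm at $\nu(u)$. Its components vanish where those of $\nu(u)$ do, and the largest one lies in $[\theta,1]$. If $t>0$, put $A=tD_e+\sum\lambda_iG_i$ with $e=(F(u,p)-y)/\|F(u,p)-y\|$. Otherwise put $A=\sum\lambda_iG_i$. The chain rule, \eqref{sum} and (A2) give
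$$
 \psi'(u,h)\le s(A,h)+(m+1)\varepsilon\quad\forall h\in B_X.
$$
By (A3) the set $A$ is convex and weak$^*$ closed, and $d(0,A)\ge\theta\varkappa$. Hence $\inf_{h\in B_X}\psi'(u,h)\le-\theta\varkappa+(m+1)\varepsilon$.

Let $0<1/K<\theta\varkappa-(m+1)\varepsilon$. For $(x,p,w)$ near $(\ox,\op,0)$, a point $x_0$ satisfying \eqref{ek} for this $\psi$ must then have $\psi(x_0)=0$. Since $\psi\le\omega(H_p(\cdot)-w)$, we get $\reg\le K$. It remains to let $q\to1$ and $\varepsilon\to0$.
\end{proof}

\begin{example}
In the Euclidean plane consider the system $|x_1|-x_2=y$, $x_1\le z$ from \cite[Example~4]{D}, for which q.d.-MFCQ fails at zero. Here $\mathcal Q(\mu,\lambda)=\{(\mu t+\lambda,-\mu)\mid|t|\le1\}$, so $\varkappa=1/\sqrt2$. Also $\rho(x;(1/2,1))=1/\sqrt2$ when $x_1<0$. Theorems~\ref{main} and \ref{general}(ii) give $\reg=\sqrt2$.

Assumption (A3) can fail for equally simple data. For $F(x)=x+\frac12|x_1|e_2$ on $\ell_1$, the natural quasidifferentials at zero give $D(y^*)=y^*+\frac12|y_2^*|[-e_1,e_1]$. Thus $\varkappa\ge1/2$, but the set $D_{e_1}=\{v\mid|v_1-1|\le|v_2|/2,\ |v_i|\le1\ \forall i\ge2\}$ is not convex.
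\end{example}

Let $Y=\R^l$, and denote the components of $H_p$ by $H^j(\cdot,p)$, $1\le j\le l+m$. If they have quasidifferentials $[A_j,-B_j]$ at $(\ox,\op)$, the standard calculus gives $\mathcal Q(a)=\sum_ja_j(A_j-B_j)$; see the proof of \cite[Proposition~1]{D}. Under (A1) and (A2), no weaker condition on these pairs ensures regularity, and no smaller bound is valid.

\begin{proposition}\label{sharp}
For any nonempty convex weak$^*$ compact sets $A_j,B_j\subset X^*$ there is a system with quasidifferentials $[A_j,-B_j]$ at $(\ox,\op)$ that satisfies \textup{(A1)}, \textup{(A2)} and $\reg=1/\varkappa$.
\end{proposition}

\begin{proof}
By compactness, $\varkappa=\|\sum a_j(v_j-w_j)\|$ for some $a\in\Lambda$, $v_j\in A_j$ and $w_j\in B_j$. Take $P=[0,1]$, $(\ox,\op)=(0,0)$ and
$$
 H^j(x,p)=\max\{s(A_j,x),\ip{v_j}x+p\}-\max\{s(B_j,x),\ip{w_j}x+p\}.
$$
The subdifferentials in $x$ of the two maxima are contained in $A_j$ and $B_j$, with equality at $(0,0)$. This gives (A1), (A2) and $\reg\le1/\varkappa$. For $p>0$ one has $H^j(x,p)=\ip{v_j-w_j}x$ near $x=0$, so $\rho(0,p;a)=\varkappa$. Apply Theorem~\ref{general}(ii).
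\end{proof}

\subsection{Systems of DC Equalities and Inequalities}

If only the right-hand sides are perturbed and the data are DC, the quasidifferential sums can be replaced by smaller sets. Let $X=\R^n$, $Y=\R^l$, $\ox=0$, and let $P$ be a point. Suppose that
\begin{equation}\label{dcdata}
 H^j=\varphi_j-\psi_j,\quad \varphi_j(0)=\psi_j(0)=0,\quad
 \partial\varphi_j(0)=A_j,\quad\partial\psi_j(0)=B_j,
\end{equation}
where $\varphi_j$ and $\psi_j$ are finite convex functions. Write $A(u)=\{v\in A\mid\ip vu=s(A,u)\}$, and define
\begin{align*}
 \varkappa_0&=\min_{a\in\Lambda}\max_{h\in B_X}\sum_ja_j\big(s(B_j,h)-s(A_j,h)\big),\\
 \varkappa_1&=\min_{a\in\Lambda,\ u\in S_X}d\Big(0,\sum_ja_j\big(A_j(u)-B_j(u)\big)\Big).
\end{align*}
The minima exist by compactness, and both are at least $\varkappa$. Exposed faces of quasidifferentials occur in Shapiro's constraint qualification \cite{Shapiro}. Treating the reference point and nonzero directions separately is in the spirit of Gfrerer and Outrata \cite{GO}.

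\begin{theorem}\label{dc}
The maximum of $\reg$ over all systems \eqref{dcdata} with given sets $A_j,B_j$ equals $1/\min\{\varkappa_0,\varkappa_1\}$. In particular, all these systems are metrically regular iff $\varkappa_0>0$ and $\varkappa_1>0$.
\end{theorem}

\begin{proof}
DC functions on $\R^n$ are B-differentiable, so $\reg=1/\sigma$ by Theorem~\ref{general}. Also $\min_{a\in\Lambda}\rho(0;a)=\varkappa_0$, whence $\sigma\le\varkappa_0$.

Let $0\ne x_k\to0$ and $a^k\in\Lambda$. By \eqref{sep} and \eqref{sum}, $\rho(x_k;a^k)\ge\|\sum_ja^k_j(v^k_j-w^k_j)\|$ for some $v_j^k\in\partial\varphi_j(x_k)$ and $w_j^k\in\partial\psi_j(x_k)$. Every subsequence has a further one along which $a^k$, $v_j^k$, $w_j^k$ converge and $x_k/\|x_k\|\to u$. Since $\ip{v_j^k}{x_k}\ge\varphi_j(x_k)\ge s(A_j,x_k)$, the limit of $v_j^k$ lies in $A_j(u)$. Likewise the limit of $w_j^k$ lies in $B_j(u)$. Hence $\liminf\rho(x_k;a^k)\ge\varkappa_1$, and $\sigma\ge\min\{\varkappa_0,\varkappa_1\}$.

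Conversely, let $\varkappa_1$ be attained at $a$, $u$, $v_j\in A_j(u)$ and $w_j\in B_j(u)$. The functions
$$
 \varphi_j(x)=\max\{s(A_j,x),\ip{v_j}x+\|x\|^2\},\quad
 \psi_j(x)=\max\{s(B_j,x),\ip{w_j}x+\|x\|^2\}
$$
satisfy \eqref{dcdata}, and $H^j(x)=\ip{v_j-w_j}x$ near every point $tu$, $t>0$. Thus $\rho(tu;a)=\varkappa_1$, and $\sigma=\min\{\varkappa_0,\varkappa_1\}$ for this system.
\end{proof}

\begin{example}
For $F(x)=|x_1|-|x_2|$ on the Euclidean plane \cite[Example~3]{D}, one has $\varkappa=0$, and the Clarke subdifferential at zero contains zero. However, $\varkappa_0=\varkappa_1=1$, so Theorem~\ref{dc} establishes regularity from the data at the point alone.
\end{example}

\section{A Counterexample}\label{example}

We now show that (A3) cannot simply be deleted from \cite[Theorem~2]{D}.

\begin{theorem}\label{counter}
Let $Y$ have cardinality $\mathfrak c$ and contain an isomorphic copy of $\ell_\infty$; for instance, let $Y=\ell_\infty$ or $Y=L_\infty[0,1]$. There is a Lipschitz mapping $F\colon\ell_1(\mathfrak c)\to Y$ with $F(0)=0$ that is scalarly quasidifferentiable everywhere, satisfies q.d.-MFCQ at zero and the inclusions
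$$
 [\mathscr DF(x;y^*)]^+\subset[\mathscr DF(0;y^*)]^+\quad\forall x,\ y^*,
$$
but the image of the unit ball under $F$ is not a neighbourhood of zero.
\end{theorem}

The mapping will be a linear surjection plus a large nonlinear term. Each individual functional of this term will be almost independent of some coordinate, and that coordinate will supply a descent direction.

Fix a set $\Gamma$ of cardinality $\mathfrak c$, and put $N=96$. Let $E$ be the nonnegative cone of $\ell_1(\Gamma)$, and let $T_0=[0,1]^\Gamma\times[0,1]$, with elements $t=((t_\gamma),t_*)$. Put $k_\gamma(t)=2/N$ if $t_\gamma=t_*=0$, and $k_\gamma(t)=3$ otherwise.

\begin{lemma}\label{block}
There are functions $r_t,\theta_t\colon E\to[0,+\infty)$, $t\in T_0$, whose values at each $\xi\in E$ are continuous in $t$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] For $\xi\ne0$ there are numbers $c_\gamma(t,\xi)$ with $|c_\gamma(t,\xi)|\le k_\gamma(t)$ such that, uniformly in $t$,
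$$
 r_t(\xi+\eta)=r_t(\xi)+\sum_\gamma c_\gamma(t,\xi)\eta_\gamma+O(\|\eta\|^2)
 \quad\text{as }\eta\to0,\ \xi+\eta\in E.
$$
\item[\textup{(b)}] $r_t(\xi)\le2\|\xi\|$, and $r_t(\delta\xi)/\delta\to\theta_t(\xi)$ uniformly in $t$ as $\delta\to+0$.
\item[\textup{(c)}] $\theta_t$ is concave and positively homogeneous, and for $\xi,\eta\in E$ one has $0\le\theta_t(\xi+\eta)-\theta_t(\xi)\le\sum_\gamma k_\gamma(t)\eta_\gamma$.
\item[\textup{(d)}] If $\|\xi\|\le1$, then $r_t(\xi)\ge\|\xi\|/2$ for some $t$ with $\sum t_\gamma\le1$ and $t_*\le\|\xi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u,v\ge0$ put
$$
 \chi(u,v)=\frac1N\int_0^N\frac{uve^\tau}{u+ve^\tau}\,d\tau,\qquad\chi(0,0)=0.
$$
This function is continuous, concave, positively homogeneous and nondecreasing in each variable. It vanishes exactly on the axes, and $\chi(u,v)\le u$, $\chi(u,u)\ge u/2$. For $v>0$, differentiation under the integral gives
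\begin{equation}\label{chi}
 0\le\chi_u\le1,\quad 0\le\chi_v\le\frac u{Nv},\quad
 |\chi_{uu}|\le\frac2{u+v},\quad|\chi_{uv}|,|\chi_{vv}|\le\frac{2u}{v^2}.
\end{equation}
For the second bound, note that $\int_0^\infty u^2e^\tau(u+ve^\tau)^{-2}d\tau=u^2/(v(u+v))$. Define
\begin{gather*}
 \theta_t(\xi)=\sum_\gamma\chi(\xi_\gamma,\|\xi\|t_\gamma),\qquad
 \Theta_t(\xi)=\sum_\gamma\chi\big(\xi_\gamma,\|\xi\|(t_\gamma+\|\xi\|)\big),\\
 b(\xi)=\Theta_0(\xi),\qquad r_t(\xi)=\Theta_t(\xi)-b(\xi)+2\chi(b(\xi),t_*).
\end{gather*}
The series are dominated by $\sum\xi_\gamma$, which gives continuity in $t$. Note that $\|\cdot\|$ is linear on $E$, and that $0<b(\xi)\le\Theta_t(\xi)\le\|\xi\|$ for $\xi\ne0$.

(a) Let $\|\eta\|\le\|\xi\|/2$. On the segment $\xi+\tau\eta$, $0\le\tau\le1$, the second arguments of $\chi$ in $\Theta_t$ are at least $\|\xi\|^2/4$. By \eqref{chi}, the second derivative in $\tau$ of the $\gamma$th term is bounded in absolute value by $M(|\eta_\gamma|\|\eta\|+\xi_\gamma\|\eta\|^2)$, where $M$ depends only on $\|\xi\|$. Summing over $\gamma$, we see that $\Theta_t$ has an expansion as in (a), with coefficients
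$$
 d_\gamma(t)=\chi_u\big(\xi_\gamma,\|\xi\|(t_\gamma+\|\xi\|)\big)+\beta_t.
$$
Here $\beta_t$ does not depend on $\gamma$, and by \eqref{chi}
$$
 \beta_t=\sum_{\gamma'}(t_{\gamma'}+2\|\xi\|)\,\chi_v\big(\xi_{\gamma'},\|\xi\|(t_{\gamma'}+\|\xi\|)\big)\in[0,2/N].
$$
Since $b(\xi)>0$ and $|\chi_{uu}(u,t_*)|\le2/u$, the expansion for $r_t$ follows, with
$$
 c_\gamma(t,\xi)=d_\gamma(t)+\big(2\chi_u(b(\xi),t_*)-1\big)d_\gamma(0).
$$
Thus $|c_\gamma|\le2+4/N\le3$. If $t_\gamma=t_*=0$, then $|c_\gamma|=|\beta_t-\beta_0|\le2/N$.

(b) One has $r_t\le\Theta_t+b\le2\|\cdot\|$. The function $\chi(u,\cdot)$ is subadditive, so $\theta_t\le\Theta_t\le\theta_t+b$ and $|r_t-\theta_t|\le2b$. Finally, $b(\delta\xi)/\delta=\sum\chi(\xi_\gamma,\delta\|\xi\|^2)\to0$ by dominated convergence.

(c) Concavity, homogeneity and monotonicity are inherited from $\chi$. By \eqref{chi}, the increment in question is at most $\sum_{t_\gamma>0}\eta_\gamma+\|\eta\|/N$.

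(d) For $\xi=0$ take $t=0$. Otherwise take $t_\gamma=\xi_\gamma/\|\xi\|$ and $t_*=b(\xi)$. Then $r_t(\xi)\ge\Theta_t(\xi)\ge\sum\chi(\xi_\gamma,\xi_\gamma)\ge\|\xi\|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{counter}]
\emph{Construction.} The compact space $T=T_0^\Gamma$, with elements $t=(t^\alpha)$, is a product of $\mathfrak c$ intervals. By the Hewitt--Marczewski--Pondiczery theorem it is separable, so $C(T)$ embeds isometrically in $\ell_\infty$. The assertions to be proved are invariant under renorming of $Y$, and we may therefore suppose that $C(T)\subset Y$ isometrically. Put
$$
 \Sigma=\Big\{t\in T\Bigm|\sum_\alpha t^\alpha_*\le1,\ \ \sum_\gamma t^\alpha_\gamma\le1\ \forall\alpha\Big\},\qquad
 J=\{f\in C(T)\mid f|_\Sigma=0\}.
$$
The set $\Sigma$ is closed. Let $(q_\alpha)_{\alpha\in\Gamma}$ list the elements of $B_Y+36B_J$, each of them uncountably many times. Let $X=\ell_1(\Gamma\times\Gamma)$, and write $x=(x^\alpha)$ with $x^\alpha\in\ell_1(\Gamma)$. Denoting the coordinatewise modulus by $|x^\alpha|\in E$, define
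$$
 Qx=\sum_{\alpha,\gamma}x^\alpha_\gamma q_\alpha,\qquad
 R(x)(t)=\sum_\alpha r_{t^\alpha}(|x^\alpha|),\qquad F=Q+2R.
$$
By Lemma~\ref{block}(a),(b), one has $R(x)\in C(T)$, $R(0)=0$ and
\begin{equation}\label{lip}
 |R(x+h)(t)-R(x)(t)|\le\sum_{\alpha,\gamma}k_\gamma(t^\alpha)|h^\alpha_\gamma|.
\end{equation}
Hence $F$ is Lipschitz.

\emph{Failure of openness.} Suppose that $F(x)=-\delta\mathbf 1$, where $\|x\|\le1$, $\delta>0$ and $\mathbf 1\in C(T)$ is the constant function. By Lemma~\ref{block}(d), $2R(x)(t)\ge\|x\|$ for some $t\in\Sigma$. Since $d(q_\alpha,J)\le1$, we obtain the contradiction
$$
 \|x\|\ge d(Qx,J)=d(\delta\mathbf 1+2R(x),J)\ge\delta+\|x\|.
$$

\emph{Quasidifferentiability.} By dominated convergence, the mapping $x^\alpha\mapsto|x^\alpha|$ is directionally differentiable in $\ell_1(\Gamma)$. Its derivative has the sublinear coordinates $n^\alpha_\gamma(h)=h^\alpha_\gamma\sign x^\alpha_\gamma$ if $x^\alpha_\gamma\ne0$, and $n^\alpha_\gamma(h)=|h^\alpha_\gamma|$ otherwise. By Lemma~\ref{block}(a),(b), each summand of $R$ is directionally differentiable in $C(T)$, and its difference quotients have norm at most $3\|h^\alpha\|$. So $R'(x,h)$ exists, and
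$$
 R'(x,h)(t)=\sum_{x^\alpha\ne0}\sum_\gamma c_\gamma(t^\alpha,|x^\alpha|)\,n^\alpha_\gamma(h)
 +\sum_{x^\alpha=0}\theta_{t^\alpha}(|h^\alpha|).
$$
The coefficients $c_\gamma$ are continuous in $t$, being uniform limits of difference quotients.

Fix $y^*\in S_{Y^*}$, and let the Radon measure $\mu=\mu^+-\mu^-$ represent its restriction to $C(T)$. Put
$$
 \overline k_{\alpha\gamma}=\int k_\gamma(t^\alpha)\,d|\mu|,\qquad
 \Pi=\{v\in X^*\mid|v_{\alpha\gamma}|\le2\overline k_{\alpha\gamma}\ \ \forall\alpha,\gamma\}.
$$
We claim that the integral with respect to $\mu$ of the $\alpha$th summand of $R'(x,h)$ is a difference of two sublinear functions of $h$, each bounded in absolute value by $\sum_\gamma\overline k_{\alpha\gamma}|h^\alpha_\gamma|$. For $x^\alpha\ne0$, split the numbers $\int c_\gamma\,d\mu$ into positive and negative parts. For $x^\alpha=0$, consider the two functions
$$
 \xi\mapsto\sum_\gamma\overline k_{\alpha\gamma}\xi_\gamma-\int\theta_{t^\alpha}(\xi)\,d\mu^{\mp}.
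$$
By Lemma~\ref{block}(c) they are sublinear and nondecreasing on $E$. Their compositions with $h\mapsto|h^\alpha|$ are therefore sublinear, and they give the required representation.

Summing over $\alpha$, we get $\ip{y^*}{2R'(x,\cdot)}=s(A_x,\cdot)-s(B_x,\cdot)$ for some nonempty convex weak$^*$ compact sets $A_x,B_x\subset\Pi$. Choose
\begin{align*}
 \mathscr DF(x;y^*)&=[Q^*y^*+A_x,\,-B_x]\quad(x\ne0),\\
 \mathscr DF(0;y^*)&=[Q^*y^*+A_0+2\Pi,\,-B_0-2\Pi].
\end{align*}
Since $\Pi$ is convex and symmetric, for $x\ne0$ one has
$$
 [\mathscr DF(x;y^*)]^+\subset Q^*y^*+2\Pi\subset[\mathscr DF(0;y^*)]^+\subset Q^*y^*+6\Pi.
$$

\emph{The constraint qualification.} Let $\beta=|\mu|(T\setminus\Sigma)$, which is the norm of $y^*|_J$. Choose $q\in B_Y+36B_J$ with $\ip{y^*}q\ge3/4+36\beta$. All finite sums of the numbers $\int_\Sigma t^\alpha_*\,d|\mu|$ are at most one, so only countably many of these numbers are nonzero. Hence there is $\alpha$ such that $q_\alpha=q$ and $t_*^\alpha=0$ holds $|\mu|$-a.e.\ on $\Sigma$. For this $\alpha$, the same argument gives $\gamma$ such that $t^\alpha_\gamma=0$ holds $|\mu|$-a.e.\ on $\Sigma$. Then $\overline k_{\alpha\gamma}\le2/N+3\beta$, and every $v\in Q^*y^*+6\Pi$ satisfies
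\begin{equation}\label{half}
 \|v\|\ge v_{\alpha\gamma}\ge\frac34+36\beta-12\Big(\frac2N+3\beta\Big)=\frac12.
\end{equation}
There are no inequality constraints, so q.d.-MFCQ holds with $\overline h=0$.
\end{proof}

\begin{remark}
The same mapping shows that the open mapping theorems of \cite{FP,Pales} have no common extension free of both reflexivity and compactness assumptions. Let $\mathcal A$ consist of the operators $Q+2S$, where $S\colon X\to C(T)$ is bounded and linear and $|(Se_{\alpha\gamma})(t)|\le k_\gamma(t^\alpha)$ for all unit coordinate vectors $e_{\alpha\gamma}$. This set is convex and bounded. Changing one coordinate at a time and using \eqref{lip}, one gets $F(x+h)-F(x)\in\mathcal Ah$ for all $x$ and $h$. By \eqref{half}, $\|A^*y^*\|\ge\|y^*\|/2$ for all $A\in\mathcal A$. Thus these operators are uniformly surjective, although $F$ is not open.
\end{remark}

\begin{remark}
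Theorems~\ref{main} and \ref{counter} do not cover every range space. In particular, we do not know whether (A3) can be dropped when $Y=\ell_1(\Gamma)$ with $\Gamma$ uncountable.
\end{remark}

\end{document}
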